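\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\V}{\mathbb V}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cH}{\mathcal H}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{\bf The $t^{-3/4}$ Barrier for an Adaptive Stabilizer of an Unstable Heat Equation with Unknown Control Coefficient}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the decay rate of the adaptive output feedback designed by Feng and Du for a heat equation with boundary instability parameter $q$ and unknown control coefficient of known sign. For $q\ge2$ and arbitrary positive gains, we prove that each closed-loop solution decays exponentially, or exactly like $t^{-1}$, or exactly like $t^{-3/4}$. Each case occurs for suitable gains, so the exponent $3/4$ is optimal. The lower bound holds for every $q>0$. There is a critical observer gain above which all solutions decay exponentially, and at that gain, apart from countably many controller gains, some solution decays no faster than $t^{-3/4}$. The rates are governed by the order of contact between a Nyquist curve and the real axis.
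\end{abstract}

\section{Introduction}

An adaptive stabilizer may converge without identifying the plant. Its limiting gain then need not be stabilizing, and the usual Lyapunov argument gives no decay rate. We consider this problem for the heat system
\begin{equation}\label{plant}
w_t=w_{xx},\quad x\in(0,1),\qquad w_x(0,t)=-qw(0,t),\qquad w_x(1,t)=bu(t),
\end{equation}
where $q>0$, only the sign of $b\ne0$ is known, and the two boundary temperatures are measured. Feng and Du \cite{FD} proposed the controller
\begin{equation}\label{ctrl}
\left\{\begin{array}{l}
u=\zeta u_0,\qquad u_0=-(q+c_0)(\Pi\hat w)(1,t),\\[1mm]
\hat w_t=\hat w_{xx},\qquad \hat w_x(0,t)=-qw(0,t),\\[1mm]
\hat w_x(1,t)=u_0+c_1[w(1,t)-\hat w(1,t)],\\[1mm]
\dot\zeta=-\sgn(b)[w(1,t)-\hat w(1,t)]u_0,
\end{array}\right.
\end{equation}
where $c_0,c_1>0$ and $(\Pi f)(x)=f(x)+q\int_0^xe^{q(x-s)}f(s)ds$. Their Theorem 3.1 states that $(w,\hat w)\to0$ in $L^2$ and that $\zeta$ tends to a constant $\zeta_0$, which may differ from $1/b$. No rate is given.

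If $\zeta$ is frozen at $1/b$, the loop is exponentially stable for all gains. We show that the adaptive loop does not inherit this property. For every $q>0$, suitable gains produce a solution that decays no faster than $t^{-3/4}$. For $q\ge2$, which includes the value simulated in \cite{FD}, we prove the matching bound $O(t^{-3/4})$ for all gains and all initial states, and we list all possible rates.

The closest earlier work concerns finite-dimensional systems. Krsti\'c \cite{Kr} and Townley \cite{To} studied whether adaptive gains converge to stabilizing values, and \cite{RTO} treats the limit dynamics by bifurcation methods. The use of invariant manifolds for this purpose is found in \cite{Kr}. A transversal crossing by one pair of eigenvalues along a line of equilibria was analyzed by Fiedler, Liebscher and Alexander \cite{FLA}, and our $t^{-1}$ solutions are an instance of that mechanism. The contribution here is to show that tangential contact occurs in \eqref{plant}--\eqref{ctrl}, and that for $q\ge2$ nothing more degenerate occurs at any choice of gains.

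For adaptive control of parabolic equations in general, see \cite{SK}. Exponential regulation with an unknown control coefficient was obtained in \cite{KKC} for a reaction--diffusion equation, using the full state and an event-triggered identifier. Our lower bounds concern the controller \eqref{ctrl} only.

Section \ref{S2} relates the decay rate to a transfer function. Section \ref{S3} gives the slow solutions, and Section \ref{S4} the matching upper bound. These results are proved in Sections \ref{S5}, \ref{S6} and \ref{S7}. Section \ref{S8} treats the parameters simulated in \cite{FD}, and Section \ref{S9} concludes. A lemma on differential inequalities is placed in the Appendix.

We write $\cH=L^2(0,1)$ and $\V=H^1(0,1)^2$, and $\|\cdot\|$ is the norm of $\cH$ or $\cH^2$. The letters $c,C$ denote positive constants, and $f\asymp g$ means $cg\le f\le Cg$. Decay rates refer to $t\to\infty$, with constants that may depend on the solution.

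\section{Loop transfer function}\label{S2}

As in \cite{FD}, put $\tilde w=w-\hat w$ and $\check w=\Pi\hat w$. This change of variables is an isomorphism of $\cH^2$. With $\theta=b\zeta-1$, the closed loop becomes
\begin{equation}\label{sys}
\left\{\begin{array}{l}
\tilde w_t=\tilde w_{xx},\quad \tilde w_x(0)=0,\quad \tilde w_x(1)+c_1\tilde w(1)=\theta u_0,\\[1mm]
\check w_t=\check w_{xx}+q^2e^{qx}\tilde w(0),\\[1mm]
\check w_x(0)=-q\tilde w(0),\quad \check w_x(1)+c_0\check w(1)=c_1\tilde w(1),\\[1mm]
\dot\theta=-|b|u_0\tilde w(1),\quad u_0=-(q+c_0)\check w(1).
\end{array}\right.
\end{equation}
For $X=(\tilde w,\check w)$, the weak form of the two heat equations is
\[
\dot X=\cA_\theta X,\qquad \cA_\theta=\cA_0+\theta\cB\cK:\V\to\V',\qquad \cB=(\delta_1,0),\quad \cK X=u_0 .
\]
Solutions are understood with $X\in C([0,\infty);\cH^2)\cap L^2_{\rm loc}([0,\infty);\V)$. The Lyapunov function of \cite{FD} satisfies
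\begin{equation}\label{lyap}
\frac d{dt}\big(\theta^2+|b|\|\tilde w\|^2\big)=-2|b|\big(\|\tilde w_x\|^2+c_1\tilde w(1)^2\big).
\end{equation}

The operator $\cA_0$ is triangular, with negative definite Robin Laplacians on its diagonal. Hence $s-\cA_0$ is invertible for $\re s\ge0$. Let
\[
p=\sqrt s,\qquad D_j=p\sinh p+c_j\cosh p,\qquad N=q+q^2\int_0^1e^{q\xi}\cosh(p\xi)\,d\xi .
\]
The first component of $(s-\cA_0)^{-1}\cB$ is $\cosh(px)/D_1$. Testing the equation for the second component with $\cosh(px)$ gives
\begin{equation}\label{T}
T(s):=-\cK(s-\cA_0)^{-1}\cB=(q+c_0)\frac{c_1\cosh^2p+N}{D_0D_1}.
\end{equation}
This function is holomorphic near the closed right half-plane and tends to $0$ at infinity in it.

The \emph{critical roots} of $\theta_*\in\R$ are the zeros of $1+\theta_*T$ on $i\R$. There are finitely many, and none if $\theta_*=0$. A simple critical root continues to an analytic zero $\lambda(\theta)$ of $1+\theta T$, and
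\begin{equation}\label{order}
2\re\lambda(\theta)=-a(\theta^2-\theta_*^2)^k\big(1+O(\theta-\theta_*)\big),\qquad a\ne0,\quad k\ge1 .
\end{equation}
We call $k$ the \emph{order} of the root. Near the root, $T$ maps the curve $\lambda(\theta)$ conformally onto the real axis. So $k$ is the order of vanishing of $\im T(i\omega)$ there, and in particular it is finite. We call the root \emph{receding} if $a>0$, that is, if it moves into the left half-plane when $|\theta|$ increases.

A solution is \emph{exponential} if $\|(w,\hat w)\|+|\zeta-\zeta_0|=O(e^{-ct})$. It is of \emph{type $l$} if
\[
\|(w,\hat w)(t)\|\asymp t^{-(l+1)/(2l)},\qquad |\zeta(t)-\zeta_0|\asymp t^{-1/l}.
\]

\begin{theorem}\label{Th1}
Let $q,c_0,c_1>0$ and $b\ne0$. For every initial state in $\cH^2\times\R$, system \eqref{plant}--\eqref{ctrl} has a unique solution, and it converges to $(0,0,\zeta_0)$ for some $\zeta_0$. Suppose that all critical roots of $\theta_*$ are simple.
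\begin{enumerate}
\item[(i)] Each solution with $b\zeta_0-1=\theta_*$ is exponential or of type $l$, where $l$ is an integer between the least and the greatest order of these roots.
\item[(ii)] A non-exponential solution with $b\zeta_0-1=\theta_*$ exists if and only if one of these roots is receding.
\end{enumerate}
\end{theorem}

\begin{remark}\label{Rem}
If $\zeta_0\ne0$, a non-exponential solution in (i) also satisfies $\|w\|\asymp\|(w,\hat w)\|$. The slow decay is then present in the plant itself.
\end{remark}

\section{Slowly decaying solutions}\label{S3}

We now vary the observer gain. For fixed $q$ and $c_0$, define
\begin{equation}\label{cstar}
c_1^*=\sup\{c_1>0:\ T(i\omega)\in\R\ \text{for some }\omega>0\}.
\end{equation}
This number does not depend on $b$.

\begin{theorem}\label{Th2}
Let $q,c_0>0$ and $b\ne0$. Then $0<c_1^*<\infty$, and the following hold.
\begin{enumerate}
\item[(i)] If $c_1>c_1^*$, every solution is exponential.
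\item[(ii)] If $c_1=c_1^*$ and $c_0$ lies outside an at most countable set depending only on $q$, some solution is of type $l\ge2$. In particular, $\|(w,\hat w)(t)\|\ge ct^{-3/4}$ for large $t$.
\item[(iii)] There are open intervals of gains $c_1$, arbitrarily close to $0$, for which some solution is of type $1$.
\end{enumerate}
\end{theorem}

\begin{remark}
The tracking loop of \cite[Section 4]{FD} with zero reference is \eqref{plant}--\eqref{ctrl}, so these examples apply to it as well.
\end{remark}

\section{Optimal decay rate}\label{S4}

With three free parameters $q,c_0,c_1$, one might expect multiple critical roots or contact of order three and four. For $q\ge2$, none of these occurs.

\begin{theorem}\label{Th3}
Let $q\ge2$, $c_0,c_1>0$ and $b\ne0$. For every $\theta_*\in\R$, all critical roots are simple and have order at most two. Consequently, every solution of \eqref{plant}--\eqref{ctrl} is exponential or satisfies one of
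\[
\begin{array}{ll}
\|(w,\hat w)(t)\|\asymp t^{-1},&\quad |\zeta(t)-\zeta_0|\asymp t^{-1};\\[1mm]
\|(w,\hat w)(t)\|\asymp t^{-3/4},&\quad |\zeta(t)-\zeta_0|\asymp t^{-1/2}.
\end{array}
\]
\end{theorem}

Together with Theorem \ref{Th2}, this gives the best rate that can be added to \cite[Theorem 3.1]{FD} when $q\ge2$.

\begin{corollary}
Fix $q\ge2$ and $b\neq0$. The estimates
\[
\|(w,\hat w)(t)\|=O(t^{-3/4}),\qquad |\zeta(t)-\zeta_0|=O(t^{-1/2})
\]
hold for all positive gains and all initial states. In neither of them can $O$ be replaced by $o$.
\end{corollary}

\section{Proof of Theorem \ref{Th1}}\label{S5}

We need three lemmas. Existence and convergence are stated in \cite{FD}; we reprove them because we also need uniqueness and smoothing.

\begin{lemma}\label{wp}
System \eqref{sys} has a unique global solution. Moreover, $X\to0$ in $\cH^2$, $\theta$ converges, and
\begin{equation}\label{smooth}
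\|X(t+1)\|_\V\le C\|X(t)\|,\qquad t\ge0 .
\end{equation}
\end{lemma}

\begin{proof}
The inequality $|f(x)|^2\le C\|f\|\|f\|_{H^1}$ gives G\aa rding's inequality for $\cA_\theta$, uniformly for bounded $\theta$. So for a prescribed $\theta\in C[0,t_0]$, the linear equation has a unique solution in $C([0,t_0];\cH^2)\cap L^2(0,t_0;\V)$. By the energy estimate, this solution is locally Lipschitz in $\theta$. The same inequality bounds the $L^2(0,t_0)$ norm of a trace by $Ct_0^{1/4}$ times the norm in this space. The integrated equation for $\theta$ is therefore a contraction for small $t_0$.

By \eqref{lyap}, $\theta$ is bounded, so the solution is global, and $\tilde w\in L^2(0,\infty;H^1)$. The energy estimate for the second equation gives $\check w\in L^2(0,\infty;H^1)$. Thus $\dot\theta$, $\|X\|^2$ and $\frac d{dt}\|X\|^2$ are integrable, which proves convergence.

Let $\Lambda=1-\partial_x^2$ with Neumann conditions, acting on both components. Then $\cA_\theta+\Lambda$ is bounded from $\V$ to $D(\Lambda^{3/8})'$. Duhamel's formula yields
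\[
\|X(t+\tau)\|_\V\le C\tau^{-1/2}\|X(t)\|+C\int_0^\tau(\tau-s)^{-7/8}\|X(t+s)\|_\V\,ds .
\]
The singular Gronwall inequality \cite[Lemma 7.1.1]{He} gives \eqref{smooth}.
\end{proof}

Fix $\theta_*$ whose critical roots $\lambda_j$ are simple, with constants $a_j,k_j$ as in \eqref{order}. The operator $\cA_*=\cA_{\theta_*}$ generates a compact analytic semigroup. With $\mathcal R=(s-\cA_0)^{-1}$,
\[
(s-\cA_*)^{-1}=\mathcal R+\frac{\theta_*\mathcal R\cB\cK\mathcal R}{1+\theta_*T(s)} .
\]
Hence the imaginary eigenvalues of $\cA_*$ are the $\lambda_j$, and they are algebraically simple. The right and left eigenvectors are $\mathcal R\cB$ and $\cK\mathcal R$ at $s=\lambda_j$. Let $E_s,E_c,E_u$ be the stable, center and unstable subspaces.

The next lemma is a dominant-mode alternative of the kind used in \cite{MZ}.

\begin{lemma}\label{dich}
Suppose that $\theta\to\theta_*$ and that the solution is not exponential. Then, for large $t$, we have $X\ne0$, $\dist(X,E_c)=o(\|X\|)$ and $\|X\|_\V\le C\|X\|$.
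\end{lemma}

\begin{proof}
The energy estimate gives, uniformly for $0\le\tau\le2$,
\begin{equation}\label{pert}
X(n+\tau)=e^{\tau\cA_*}X(n)+o(\|X(n)\|).
\end{equation}
Choose an equivalent norm $|X|=\max\{|X_s|,|X_c|,|X_u|\}$ in which $e^{\cA_*}$ contracts $E_s$ by a factor $\kappa<1$, is isometric on $E_c$, and expands $E_u$ by at least $1/\kappa$. Consider large integer times.

For fixed $0<\delta<1$, the cone $|X_u|\ge\delta|X|$ is forward invariant by \eqref{pert}, and $|X_u|$ grows geometrically in it. Since $X\to0$, we get $|X_u|=o(|X|)$.

If $|X_c|<|X_s|$ at all large integers, then $X$ decays exponentially. So does $\dot\theta$, by \eqref{smooth}, and the solution is exponential. Therefore $r_n=|X_s(n)|/|X_c(n)|\le1$ for some large $n$. From then on,
\[
r_{n+1}\le\frac{\kappa r_n+o(1)}{1-o(1)},
\]
so $r_n\to0$. Now \eqref{pert} gives $\dist(X,E_c)=o(\|X\|)$ and $\|X(t)\|\asymp\|X(t-1)\|$ for all large real $t$. The last assertion follows from \eqref{smooth}.
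\end{proof}

For $\theta$ near $\theta_*$, define
\[
z_j=\cK(\lambda_j(\theta)-\cA_0)^{-1}X,\quad P_j=|z_j|^2,\quad P=\sum_jP_j,\quad \eta=\theta^2+|b|\|\tilde w\|^2-\theta_*^2 .
\]

\begin{lemma}\label{red}
Fix $M>0$. As long as $X\ne0$, $\|X\|_\V\le M\|X\|$, and $|\theta-\theta_*|$, $\|X\|$ and $\dist(X,E_c)/\|X\|$ are small enough,
\begin{equation}\label{ode}
P\asymp\|X\|^2,\qquad -\dot\eta\asymp P,\qquad \dot P_j=-a_j\eta^{k_j}(1+O(\eta))P_j+O(P^2).
\end{equation}
The constants do not depend on the solution.
\end{lemma}

\begin{proof}
The left eigenvectors are coordinates on $E_c$, which gives the first relation. The first components $\cosh(\sqrt{\lambda_j}\,x)/D_1(\lambda_j)$ of the right eigenvectors are linearly independent. Hence $\|\tilde w\|\ge c\|X\|$, and \eqref{lyap} gives the second relation. Since $1+\theta T(\lambda_j(\theta))=0$, differentiation gives
\[
\dot z_j=\lambda_j(\theta)z_j+O(|\dot\theta|\,\|X\|)=\lambda_j(\theta)z_j+O(P^{3/2}).
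\]
Insert $\theta^2-\theta_*^2=\eta+O(P)$ in \eqref{order} to obtain the third relation.
\end{proof}

\noindent{\it Proof of Theorem \ref{Th1}.}
Consider a non-exponential solution with $\theta\to\theta_*$. By Lemmas \ref{dich} and \ref{red}, \eqref{ode} holds for large $t$, and $\eta$ decreases strictly to $0$. With $\eta$ as independent variable, Lemma \ref{app} applies with $\sgn\alpha_j=\sgn a_j$ and $P(0)=0$. Its first assertion forces some $a_j$ to be positive. Its second gives $P\asymp\eta^{l+1}$ with $l$ in the stated range. Thus $-\dot\eta\asymp\eta^{l+1}$, and
\[
|\theta-\theta_*|\asymp\eta\asymp t^{-1/l},\qquad \|X\|^2\asymp t^{-(l+1)/l}.
\]
This proves (i) and the necessity in (ii).

If $\zeta_0\ne0$, the $w$-component of each critical eigenvector has nonzero flux $b\zeta_0u_0$ at $x=1$. These components solve $w''=\lambda_jw$, so they are linearly independent. This proves Remark \ref{Rem}.

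For the sufficiency we use the center manifold theorem in Hilbert spaces \cite[Chapter 2]{HI}. Suppose that $L$ generates an analytic semigroup on a Hilbert space $\mathcal X$ and has compact resolvent and domain $\mathcal Z$. Suppose that $F:\mathcal Z\to\mathcal X$ is smooth, with $F(0)=0$ and $DF(0)=0$. Then $\dot U=LU+F(U)$ has a locally invariant $C^2$ manifold in $\mathcal Z$, which is tangent at $0$ to the center subspace and contains all nearby equilibria.

Apply this at $(0,\theta_*)$ with $\mathcal Z=\V\times\R$ and $\mathcal X=\V'\times\R$. The manifold is a graph $X=Y+\Psi(Y,\theta)$ with $Y\in E_c$ and $\Psi(0,\theta)=0$. Thus $\|\Psi\|_\V=o(\|Y\|)$ as $(Y,\theta)\to(0,\theta_*)$, and \eqref{ode} holds on the manifold. Since $\theta_*\neq0$, the pair $(Y,\eta)$ is a local coordinate system.

Let $Y_0\ne0$ be a real vector in the span of the eigenvectors of a receding root and its conjugate. Start at $(Y,\eta)=(\varepsilon Y_0,0)$ and run the flow backward. Initially $P\asymp\varepsilon^2$ and $\sum\sgn(a_j)P_j\ge P/2$. With $\bar k=\max k_j$, Lemma \ref{app} gives
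\begin{equation}\label{trap}
c(\varepsilon^2+\eta^{\bar k+1})\le P\le C(\varepsilon^2+\eta^2).
\end{equation}
So the backward orbit stays in the chart until it reaches a point $U_\varepsilon$ with $\eta=\eta_0$, where $\eta_0>0$ is independent of $\varepsilon$. This takes a time at least $c\int_0^{\eta_0}(\varepsilon^2+\eta^2)^{-1}d\eta$, which tends to infinity as $\varepsilon\to0$.

Take a limit point of $U_\varepsilon$. Its forward orbit stays in the chart for all time and satisfies $\eta\ge0$ and \eqref{trap} with $\varepsilon=0$. Hence $c\eta^{\bar k+1}\le-\dot\eta\le C\eta^2$. It follows that $\eta\to0$ and $\eta\ge c/(1+t)$. This solution converges to $(0,\theta_*)$ and is not exponential. \hfill$\Box$

\section{Proof of Theorem \ref{Th2}}\label{S6}

In this section and the next, we parametrize the imaginary axis by
\[
s=i\omega,\qquad \omega=2y^2,\qquad p=\nu y,\qquad \nu=1+i,\qquad y>0,
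\]
and a prime denotes $d/dy$. Put $\sigma=c_0+c_1$ and
\[
m=p\tanh p,\qquad Q=(m+c_0)(m+c_1),\qquad R=N/\cosh^2p .
\]
From
\[
m=y\,\frac{\sinh2y-\sin2y+i(\sinh2y+\sin2y)}{\cosh2y+\cos2y}
\]
we see that $\re m>0$, $\im m>0$ and $\im Q=\im m\,(2\re m+\sigma)>0$. Therefore
\begin{equation}\label{h}
\frac T{q+c_0}=\frac{c_1+R}Q,\qquad \frac{\im T}{q+c_0}=\frac{\im Q}{|Q|^2}(h-c_1),\qquad h:=\frac{\im(R\bar Q)}{\im Q}.
\end{equation}

\begin{lemma}\label{basic}
For all $q,c_0,c_1>0$, the following hold.
\begin{enumerate}
\item[(a)] $T_s(0)<0$, and $|T(i\omega)|<T(0)$ for $\omega>0$. A critical root at $0$ is simple, has order one, and is not receding.
\item[(b)] $|h|$ has a bounded majorant that is independent of $c_1$ and tends to $0$ as $\omega\to\infty$.
\item[(c)] If $h\le c_1$ for all $\omega>0$, then $\im T<0$ in the open first quadrant, and $T_s(i\omega)\ne0$ whenever $T(i\omega)$ is real.
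\end{enumerate}
\end{lemma}

\begin{proof}
(a) At $s=0$ we have $N_s/N\le1/2$, $(\cosh^2p)_s=1$ and $Q_s=\sigma$. So $R_s(0)<0$ and $T_s(0)<0$. The function $|\cosh p\xi|^2=(\cosh2y\xi+\cos2y\xi)/2$ increases with $\xi$ from the value $1$. Hence $|R|\le R(0)$, whereas $|Q|>Q(0)$. Finally, at any simple critical root,
\begin{equation}\label{dir}
\theta_*\frac{d\lambda}{d\theta}(\theta_*)=-\frac T{T_s},
\end{equation}
and this is positive at $s=0$.

(b) Since $|m+c_1|/(2\re m+\sigma)\le1+|m|/c_0$,
\[
|h|\le|R|+\frac{|\im R|}{\im m}\cdot\frac{(|m|+c_0)^2}{c_0}.
\]
Near $\omega=0$, we have $\im R=O(\omega)$ and $\im m\sim\omega$. At infinity, $R=O(e^{-y})$.

(c) The harmonic function $\im T$ is nonpositive on the boundary of the quadrant, tends to $0$ at infinity, and is not constant. It is therefore negative inside. Suppose that $T(i\omega)$ is real and $T_s(i\omega)=0$ with $\omega>0$. Then the image of a small right half-disc at $i\omega$ meets the upper half-plane, which is impossible.
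\end{proof}

\noindent{\it Proof of Theorem \ref{Th2}.}
We begin with (iii). Evaluating the integral in $N$, as in \eqref{fact} below, shows that $R'/R\to-\nu$ as $y\to\infty$. So $|R|$ eventually decreases strictly to $0$, and $R$ takes negative values $-\gamma_n$ at points $y_n\to\infty$. On a bounded interval, $\im R$ has finitely many zeros. Hence, for large $n$, the equation $R=-\gamma_n$ has no other solution.

Fix a large $n$ and take $c_1=\gamma_n$. Then $T$ vanishes only at $y_n$. Since $Q\sim2iy^2$, we have there
\[
T'=(q+c_0)\frac{R'}Q=\frac{(q+c_0)\gamma_n}{2y_n^2}\,(1-i+o(1)).
\]
For $c_1$ near $\gamma_n$, the function $\im T$ thus has a unique nearby zero $y(c_1)$, with $\im T'<0$. Let $\tau(c_1)$ be the value of $T$ at this zero. Its derivative at $\gamma_n$ is $(q+c_0)(1+R'\,dy/dc_1)/Q$, which is nonzero because $R'\notin\R$. So $\tau<0$ on one side of $\gamma_n$.

By Lemma \ref{basic}(b), the zeros of $\im T$ stay bounded as $c_1\to\gamma_n$. Any solution of $T=\tau(c_1)$ therefore tends to $y_n$, and hence equals $y(c_1)$. Thus $\theta_*=-1/\tau$ has exactly one pair of critical roots, and they are simple and of order one. Since $\tau<0$ and $\im T'<0$,
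\[
\re\frac{T_s}T=\frac d{d\omega}\arg T(i\omega)>0 .
\]
By \eqref{dir} the roots are receding, and Theorem \ref{Th1} proves (iii).

The set in \eqref{cstar} contains $\gamma_n$. By Lemma \ref{basic}(b) it is bounded. By (a) and (b), the positive zeros of $\im T(i\omega)$ stay in a compact subset of $(0,\infty)$, locally uniformly in $c_1$. So the supremum is attained. For $c_1>c_1^*$, the only possible critical root is $0$, and Theorem \ref{Th1} proves (i).

For $c_1>c_1^*$ we have $\im T(i\omega)<0$ for all $\omega>0$. At $c_1=c_1^*$, therefore, $\im T(i\omega)\le0$, with equality at some $\omega_*>0$. Suppose that $T(i\omega_*)\ne0$, and put $\theta_*=-1/T(i\omega_*)$. Its critical roots are nonzero by (a) and simple by (c). They have even order, because $\im T$ does not change sign at them. By (c) and conjugation, their branches cannot enter the open right half-plane. They are thus receding, and Theorem \ref{Th1} gives a solution of type $l\ge2$.

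It remains to count the $c_0$ for which $T(i\omega_*)=0$. In that case $R=-c_1^*$ at $\omega_*$. So $\omega_*$ belongs to the countable zero set of $\im R$, which depends only on $q$, and $\omega_*$ determines $c_1^*$. Moreover, $T'=(q+c_0)R'/Q$ is real and nonzero there. This determines $\arg(m+c_0)$ modulo $\pi$, and hence determines $c_0$. This proves (ii). \hfill$\Box$

\section{Proof of Theorem \ref{Th3}}\label{S7}

Let $q\ge2$. We treat $y\le5/2$ by power series and $y\ge5/2$ by exponential expansions. Write
\[
h=\frac BA,\qquad A=\frac{|\cosh p|^4\im Q}\omega>0,\qquad B=\frac{\im\big(N\overline{D_0D_1}\big)}\omega .
\]

\begin{lemma}\label{low}
Put $v=\omega^2/100$ and let $\gamma\ge0$. For $0<y\le5/2$, the function $(B-\gamma A)/v$ has a negative second derivative with respect to $(1+v)^2$.
\end{lemma}

\begin{proof}
The range is $0<v\le25/16$. Define
\[
\cL f=v^3(1+v)^2\frac d{dv}\Big(\frac1{1+v}\frac d{dv}\frac fv\Big).
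\]
It suffices to prove $\cL A>0$ and $\cL B<0$. For $f=\sum f_nv^n$,
\begin{equation}\label{L}
\cL f=(2+3v)f_0+(2f_3-f_2)v^3+\sum_{n\ge4}(n-1)[n-2+(n-3)v]f_nv^n .
\end{equation}

{\it (1) The denominator.} The formula for $m$ gives $A=A_0+\sigma A_1$, where
\[
A_0=\sum_{n\ge1}\frac{64^n}{4(4n)!}\omega^{2n},\qquad A_1=\sum_{n\ge0}\frac{64^n+(-16)^n}{2(4n+1)!}\omega^{2n}.
\]
All coefficients are nonnegative. For $A_0$ we have $f_2<254$ and $f_3>136$, so $\cL A_0>0$. For $A_1$ we have $f_0=1$, $f_2<60$, $f_3>20$ and $f_4>2$. By the arithmetic--geometric mean inequality,
\[
\cL A_1\ge(2+12v^4)+(3v+6v^5)-20v^3\ge(13+8-20)v^3>0 .
\]

{\it (2) The coefficients of the numerator.} Let $\E_q$ be the expectation for the probability measure $e^{-q}\delta_0+qe^{-q(1-\xi)}d\xi$ on $[0,1]$. Then $N=qe^q\,\E_q\cosh p\xi$. Since $\bar p=-ip$,
\[
\overline{D_0D_1}=s\sin^2p-\sigma p\sin p\cos p+c_0c_1\cos^2p .
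\]
Put $\beta=2+i\xi$. Expanding $\cosh p\xi\cos2p$ and $\cosh p\xi\sin2p$ gives $B=qe^q(B_0+\sigma B_1+c_0c_1B_2)$, where
\begin{equation}\label{d}
B_j=\sum_{n\ge0}(-1)^{n+1}d_{4n+j}\,\omega^{2n},\qquad d_k=\frac{\E_q[\re\beta^k-\epsilon_k\xi^k]}{2\,k!}.
\end{equation}
Here $\epsilon_k=1$ for even $k$ and $\epsilon_k=0$ for odd $k$. In particular,
\begin{equation}\label{db}
d_0=0,\qquad d_1=1,\qquad d_2\ge\frac12,\qquad |d_k|\le\frac{5^{k/2}+1}{2\,k!}.
\end{equation}

For $f=B_j$ we have $2f_3-f_2\le\E_qF_j$, where
\[
F_j(\xi)=\re\Big[\frac{10^4\beta^{8+j}}{2(8+j)!}+\frac{10^6\beta^{12+j}}{(12+j)!}\Big].
\]
With $k=7+j$, the derivative $\partial_\xi F_j$ is a negative multiple of $\im[\beta^k(\kappa+\beta^4)]$, where $\kappa=(k+4)!/(200\,k!)>39$. On $[0,1]$, the real part of $\kappa+\beta^4$ is positive and decreasing, and its imaginary part is increasing. So the argument of $\beta^k(\kappa+\beta^4)$ increases from $0$ and stays below $13\arctan\frac12<2\pi$. Hence $\partial_\xi F_j$ is nonpositive up to some $\xi_0\in[0,1]$ and nonnegative afterwards.

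Integration by parts gives
\[
\E_qF_j=F_j(1)-\int_0^1e^{-q(1-\xi)}\partial_\xi F_j\,d\xi .
\]
With $\mu=e^{-(q-2)(1-\xi_0)}\le1$, the sign pattern therefore implies
\[
\E_qF_j\le(1-\mu)F_j(1)+\mu\,\E_2F_j .
\]
The relations $\E_2\xi=(1+e^{-2})/2$ and $\E_2\xi^n=1-\frac n2\E_2\xi^{n-1}$ for $n\ge2$ give the following values, the last row to within $0.1$:
\[
\begin{array}{c|rrrrrr}
k&8&9&10&12&13&14\\\hline
\re(2+i)^k&-527&-718&-237&11753&33802&76443\\
\E_2\re\beta^k&-211.4&-432.2&-696.1&482.4&5143.0&17842.8
\end{array}
\]
Consequently, $\E_qF_0\le-25$, $\E_qF_1\le-4.4$ and $\E_qF_2\le0.56$.

{\it (3) The tail.} By \eqref{db}, $|f_4|\le0.934,\ 0.123,\ 0.0153$ for $j=0,1,2$. For $n\ge4$, the bound that \eqref{db} gives for $|f_{n+1}|$ is at most $2500/(17\cdot18\cdot19\cdot20)<0.0215$ times the bound for $|f_n|$. Also,
\[
\sum_{n\ge4}(n-1)[n-2+(n-3)v]\,v^{n-3}(0.0215)^{n-4}<18.1\qquad(v\le25/16).
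\]
So the sum in \eqref{L} is at most $17v^3$, $2.3v^3$ and $0.28v^3$, respectively. Hence $\cL B_0<0$ and $\cL B_1<0$. Since $(2+3v)/2>0.87v^3$, we also get $\cL B_2<(-0.87+0.56+0.28)v^3<0$.
\end{proof}

\begin{lemma}\label{high}
Let $y\ge5/2$. If $h>0$ and $h'=0$, then $h''<0$. If $T$ is real, then $T'\ne0$.
\end{lemma}

\begin{proof}
{\it (1) Factorization.} Put $\kappa=\sigma/(2y+\sigma)$ and
\begin{gather*}
r_c=-\frac{p-c}{p+c}e^{-2p},\qquad r_*=\frac{2p^2e^{-p}}{qe^q(p-q)},\qquad \rho_1=2e^{-2y}\sin2y-e^{-4y},\\
\rho_2=2e^{-2y}[\kappa\cos2y-(1-\kappa)\sin2y]+(2\kappa-1)e^{-4y}.
\end{gather*}
Then
\begin{equation}\label{fact}
\begin{gathered}
D_j=\tfrac12(p+c_j)e^p(1+r_{c_j}),\qquad N=\frac{q^2e^{q+p}}{2(p+q)}(1+r_{-q}+r_*),\\
\omega A=\tfrac1{16}\,y(2y+\sigma)e^{4y}(1+\rho_1)(1+\rho_2).
\end{gathered}
\end{equation}

Let $a=(p-c)/(p+c)$. For $c>0$ we have $|a|\le1$ and $|a_p|\le(\sqrt2-1)/y$. For $c=-q$ we have $|a|\le\sqrt2+1$ and $|a_p|\le(\sqrt2+1)/y$. In both cases $|a_{pp}|\le2|a_p|/y$.

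Next, $|r_*|\le2ye^{-y-2}$ and $\partial_pr_*=\ell r_*$, where $\ell=-1+2/p-1/(p-q)$. The point $1/(p-q)$ lies on the circle with center $-i/(2y)$ and radius $1/(2y)$. Hence
\[
|\ell|\le\Big|-1+\frac1y-\frac i{2y}\Big|+\frac1{2y}\le1,\qquad |\ell_p|\le\frac2{y^2}.
\]
Finally, $|\kappa'|\le1/(4y)$ and $|\kappa''|\le1/(2y^2)$. The product rule now gives bounds that decrease with $y$. At $y=5/2$ they are at most
\[
\begin{array}{c|cccc}
r&r_c\ (c>0),\ e^{-2p}&r_{-q}&r_*&\rho_1,\rho_2\\\hline
|r|&0.007&0.017&0.056&0.014\\
|r'|&0.021&0.056&0.079&0.041\\
|r''|&0.065&0.193&0.147&0.121
\end{array}
\]

By \eqref{fact}, $h=\im e^{-Z}=-e^{-g}\sin\psi$, where $Z=g+i\psi$ equals $Z_0+E_1+E_2$ up to a real constant, and
\begin{align*}
Z_0&=p+\log(p+q)+\log[y(2y+\sigma)]-\log(\bar p+c_0)-\log(\bar p+c_1),\\
E_1&=-\log(1+r_{-q}+r_*)-\log(1+\bar r_{c_0})-\log(1+\bar r_{c_1}),\\
E_2&=\log(1+\rho_1)+\log(1+\rho_2).
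\end{align*}
The function $E_2$ is real. The table gives
\[
|\im E_1|\le0.09,\quad |E_1'|\le0.19,\quad |E_1''|\le0.52,\quad |E_2'|\le0.09,\quad |E_2''|\le0.25 .
\]

{\it (2) The main term.} We have
\begin{align*}
Z_0'&=\nu+\frac1{y+q\bar\nu/2}+\frac1y+\frac1{y+\sigma/2}-\sum_{j=0}^1\frac1{y+c_j\nu/2},\\
Z_0''&=-\frac1{(y+q\bar\nu/2)^2}-\frac1{y^2}-\frac1{(y+\sigma/2)^2}+\sum_{j=0}^1\frac1{(y+c_j\nu/2)^2}.
\end{align*}
Term by term, $\im Z_0'\ge1$ and $\im Z_0''\le0$. Convexity gives $1/y+1/(y+\sigma/2)\ge\sum_j1/(y+c_j/2)$, so $\re Z_0'\ge1$. Therefore
\begin{equation}\label{Zp}
\psi'\ge0.81,\qquad 0.72\le g'\le2.5,\qquad |Z'|\ge|0.91+i|-0.19>1.16 .
\end{equation}

Let $\chi=\min_jc_j/(2y)$. Then $(y+\sigma/2)^{-2}\le y^{-2}(1+2\chi)^{-2}$, which is at most $1/(9y^2)$ if $\chi\ge1$. If $\chi\le1$, it is absorbed by one term of the last sum in $Z_0''$, because
\[
\re\frac1{(1+\chi\nu)^2}=\frac{1+2\chi}{(1+2\chi+2\chi^2)^2}\ge\frac1{(1+2\chi)^2}.
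\]
Both terms of that sum have positive real part, and $|y+q\bar\nu/2|^2\ge13.25$. Hence
\[
\re Z_0''\ge-\frac1{13.25}-\frac{10}{9y^2}>-0.26 .
\]

{\it (3) Conclusion.} If $h>0$ and $h'=0$, then $\cot\psi=g'/\psi'>0$. So
\[
-\frac{h''}h=|Z'|^2+g''-\psi''\frac{g'}{\psi'}\ge|Z'|^2-0.26-0.25-\frac{0.52}{0.81}|Z'|>0
\]
by \eqref{Zp}. This is the first assertion.

Suppose that $T$ is real and $T'=0$. Then $c_1+R=\tau Q$ and $R'=\tau Q'$, with $\tau=\im R/\im Q$. Thus
\[
\Big|\frac{R'}R\Big|\le\frac{|Q'|}{\im Q}=\frac{|m'|\,|2m+\sigma|}{\im m\,(2\re m+\sigma)}\le\frac{|m'|\,|m|}{\im m\,\re m}.
\]
We have $|m-p|\le0.02y$ and $|m'|\le\sqrt2\,(1.014+|p|/\sinh^2y)<1.58$, so the right side is less than $1$. On the other hand, \eqref{fact} and the table give
\[
|R'/R|\ge|\nu+(y+q\bar\nu/2)^{-1}|-0.19>1.2 .
\]
This contradiction proves the second assertion.
\end{proof}

It remains to exclude multiple roots at low frequency. For this we show that a tangency there is a global one.

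\begin{lemma}\label{glob}
If $h(y_1)=c_1$ and $h'(y_1)=0$ for some $y_1<5/2$, then $h\le c_1$ for all $y>0$.
\end{lemma}

\begin{proof}
Put $y_0=5/2$. Lemma \ref{low} with $\gamma=c_1$ gives $h<c_1$ on $(0,y_0]\setminus\{y_1\}$. For $y\ge y_0$, let $\delta=\arg(p+c_0)+\arg(p+c_1)$. The formula for $Z$ yields
\begin{equation}\label{psi}
y+\delta-0.09\le\psi\le y+3\pi/4+0.09 .
\end{equation}

We claim that $h(y_0)>0$. Otherwise $B(y_1)>0\ge B(y_0)$, so $(B/v)'<0$ at $y_0$ by Lemma \ref{low} with $\gamma=0$. Also, \eqref{psi} gives $0\le\pi-\psi\le0.732-\delta$ at $y_0$. Since $\cot0.732>1.11$ and $\cot$ has derivative at most $-1$, it follows that $-\cos\psi\ge(1.11+\delta)\sin\psi$.

Now $B/v=-G\sin\psi$, where $G$ is a positive constant times $y^{-6}|ND_0D_1|$. By \eqref{fact} and the identity $|p+c_j|^{-1}=y^{-1}\sin\arg(p+c_j)$, we have at $y_0$
\[
\frac{G'}G\le3-\frac6{y_0}+\frac{\sqrt2}{y_0}\delta+0.19\le0.79+0.57\delta<0.81(1.11+\delta).
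\]
Hence $(B/v)'=-G\psi'\cos\psi-G'\sin\psi>0$. This contradiction proves the claim.

Apply Lemma \ref{low} with $\gamma=h(y_0)\in(0,c_1)$. The function $B-\gamma A$ is positive at $y_1$ and zero at $y_0$, so $h'(y_0)<0$. At $y_0$ we thus have $\pi<\psi<4.95$ and $\cot\psi<g'/\psi'<3.1$. Therefore $h(y_0)>0.3\,e^{-g(y_0)}$.

By Lemma \ref{high}, $h$ keeps decreasing after $y_0$ until it vanishes at $\psi=2\pi$. It is nonpositive for $2\pi\le\psi\le3\pi$. When $\psi\ge3\pi$, \eqref{psi} gives $y\ge y_0+4.4$, and \eqref{Zp} gives
\[
h\le e^{-g}<0.05\,e^{-g(y_0)}<h(y_0)<c_1 .\qedhere
\]
\end{proof}

\noindent{\it Proof of Theorem \ref{Th3}.}
Lemma \ref{basic}(a) covers a root at $0$. By symmetry it suffices to consider a root $i\omega$ with $\omega>0$. There $h=c_1$, by \eqref{h}. Lemmas \ref{low} and \ref{high} show that $h-c_1$, and hence $\im T$, vanishes to order at most two.

Suppose that the root is multiple. Then $T'=0$, so $h'=0$, and $y<5/2$ by Lemma \ref{high}. Lemma \ref{glob} gives $h\le c_1$ everywhere, which contradicts Lemma \ref{basic}(c). Thus all critical roots are simple and of order one or two. The rates follow from Theorem \ref{Th1}(i). \hfill$\Box$

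\section{A numerical example}\label{S8}

The simulations in \cite{FD} use $q=2$ and $c_0=c_1=5$. For these values we compare the coefficients of $\omega^{2n}$ in $B$ and $5A$.

By \eqref{d}, the coefficient in $B$ is $2e^2(-1)^{n+1}(d_{4n}+10d_{4n+1}+25d_{4n+2})$. It is negative for $n=0$. It is negative for $n=1$, since $d_4<0.118$, $d_5<0.002$ and $d_6<-0.015$. For $n=2$ and $n=3$ it is less than $0.17$ and $0.0009$, by the first table in Section \ref{S7} and \eqref{db}, while the coefficients of $5A$ exceed $0.42$ and $0.0017$. For $n\ge4$, it is at most $26\cdot25^n/(4n)!$, while that of $5A$ exceeds $64^n/(4n)!$.

Thus $h<5$ for all $\omega>0$, and the only possible critical root is $0$. By Theorem \ref{Th1}, the stabilizer simulated in \cite{FD} converges exponentially from every initial state.

\section{Conclusions}\label{S9}

For $q\ge2$, the stabilization theorem of \cite{FD} holds with the rate $t^{-3/4}$, and no better rate holds for all gains. The only other possible behaviors are decay like $t^{-1}$ and exponential decay. For every $q>0$, an observer gain above $c_1^*$ removes all slow solutions, and this threshold can be computed without knowing $b$.

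For $0<q<2$ we have proved the lower bound but not the matching upper bound for all gains. By Theorem \ref{Th1}, that bound holds whenever the critical roots are simple and have order at most two. We claim no uniformity of the constants over initial states.

\section{Appendix}

\begin{lemma}\label{app}
Let $P_1,\dots,P_n\ge0$ be continuous on $[0,\eta_0]$ and locally absolutely continuous on $(0,\eta_0]$, with $P=\sum P_j>0$ for $\eta>0$. Suppose that
\[
\frac{dP_j}{d\eta}=\alpha_j(\eta)\,\eta^{k_j}\frac{P_j}P+O(P),
\]
where the $k_j$ are positive integers, $|\alpha_j|\asymp1$, and each $\alpha_j$ has a fixed sign. Put $\underline k=\min k_j$, $\bar k=\max k_j$ and $\Sigma=\sum\sgn(\alpha_j)P_j$, and assume that $\Sigma(0)\ge P(0)/2$. If $\eta_0$ is small in terms of the implied constants, then
\begin{equation}\label{two}
c\big(P(0)+\eta^{\bar k+1}\big)\le\Sigma\le P\le C\big(P(0)+\eta^{\underline k+1}\big).
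\end{equation}
If moreover $P(0)=0$, then $P\asymp\eta^{l+1}$ as $\eta\to0$, for some integer $l\in[\underline k,\bar k]$.
\end{lemma}

\begin{proof}
The function
\[
G(\eta)=P(0)+\int_0^\eta\sum_js^{k_j}\frac{P_j(s)}{P(s)}\,ds
\]
is nondecreasing, and $P\le CG+C\int_0^\eta P$. Gronwall's inequality gives $P\le CG$. Then $\Sigma\ge cG-C\eta G\ge cG/2$ for small $\eta$. Since $\sum_jP_j/P=1$, this proves \eqref{two}.

Let $P(0)=0$, and suppose that $P=O(\eta^{l+1})$. Let $S$ be the sum of the $P_j$ with $\alpha_j>0$ and $k_j\le l$. Every other $P_j$ satisfies $dP_j/d\eta\le C\eta^{l+1}$, so $P\le S+C\eta^{l+2}$. Put $\mu=S/\eta^{l+2}$. Where $\mu\ge1$ and $\eta$ is small, we have $S/P\ge c$, and hence $dS/d\eta\ge c_*\eta^l$ for some $c_*>0$. At such points
\[
\frac{d\mu}{d\eta}\ge\frac{c_*-(l+2)\mu\eta}{\eta^2}.
\]

If $\liminf_{\eta\to0}\mu\eta>0$, then $P\asymp\eta^{l+1}$. Otherwise, choose a small $\eta_1$ and a number $M>\max\{1,\mu(\eta_1)\}$ with $(l+2)M\eta_1<c_*$. On $(0,\eta_1]$, the function $\mu$ is increasing whenever it is near $M$. Since $\mu(\eta_1)<M$, it follows that $\mu<M$ on this interval, so $P=O(\eta^{l+2})$.

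Start from $l=\underline k$ and repeat this step. By \eqref{two}, the process stops at some $l\le\bar k$.
\end{proof}

\end{document}
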